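\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\List}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Regret minimization in adversarial linear bandits:\\
a memory threshold at the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memory needed to minimize regret in adversarial linear bandits, where a learner repeatedly picks one of $N$ known actions in $\R^d$. In multi-armed bandits, poly-logarithmic memory suffices for sublinear regret. This raises the question of whether a learner with such a small memory can also exploit linear structure.

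We show that it cannot. For a horizon $T$ and a memory of up to $cd/\log T$ bits, we construct an action set with $\log N=O(\log T\log^2 d)$ on which every learner has regret $\Omega(T/\log T)$. The bound holds against an oblivious adversary, even with full information. In contrast, $O(d\log T)$ bits give regret $O(\sqrt{dT\log N})$ on every action set. The memory threshold is therefore $d$, up to logarithmic factors, and a learner with $d^{0.9}$ bits can be kept at nearly linear regret for $\exp(\Omega(d^{0.1}))$ rounds. We obtain similar bounds for explicit action sets, including the cliques of a complete graph.

Finally, we consider experts whose loss vectors have short descriptions, a setting proposed by Peng and Rubinstein. We show that the optimal regret with $\sigma\le T$ bits is $\tilde\Theta(T/\sqrt\sigma)$, so that restarting whenever the memory fills up is essentially the best strategy.
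\end{abstract}

\section{Introduction}

Linear bandits are the standard model of sequential decision making with a large, structured set of actions. The learner knows a set $\A\subset\R^d$ of $N$ actions. In each round $t=1,\dots,T$ it plays $a_t\in\A$ and observes the loss $\ip{a_t}{\ell_t}$, where an adversary has fixed the vectors $\ell_t$ in advance. The structure reduces the regret from order $\sqrt{NT}$ to order $\sqrt{dT\log N}$ \cite{DHK,BCK}. The $K$-armed bandit is the case in which $\A$ is the standard basis of $\R^K$.

Brukhim, Cesa-Bianchi and Ciliberto \cite{BCC} recently found a separation between two tasks in adversarial $K$-armed bandits. Identifying an arm that will do well over a future window takes $\Omega(K)$ bits of memory, whereas regret $\tilde O(K^{1/3}T^{2/3})$ is attainable with poly-logarithmically many bits. Together with similar results for experts \cite{PZ,PR}, this suggests that regret minimization takes little more memory than is needed to name one action.

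For linear bandits, that would mean regret $\mathrm{poly}(d,\log N)\,T^{1-\Omega(1)}$ with $\mathrm{polylog}(NdT)$ bits. Either half of this guarantee is available. One can store a cumulative loss estimate in $\tilde O(d)$ bits, or one can treat the actions as unrelated arms and accept regret polynomial in $N$. The question is whether both halves can be had at once when $\log N\ll d$.

Our main result is that they cannot. Roughly, a learner with $\sigma$ bits can achieve regret $o(T/\log T)$ on all action sets only if
\[
\sigma\log T=\Omega(d).
\]
This is so even when an action can be named with $O(\log T\log^2d)$ bits, one action has zero loss throughout, and the learner sees every loss vector in full. For example, take $T=d^{10}$, so that an action has a name of $O(\log^3d)$ bits. Then $O(d\log d)$ bits of memory give regret $\tilde O(T^{0.55})$, while $cd/\log d$ bits force regret $\Omega(T/\log T)$.

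\paragraph{Succinct losses.}
Peng and Rubinstein \cite[Section 1.2]{PR} asked what memory--regret trade-offs become possible when the experts are structured or the loss vectors have short descriptions. The result above answers this question for losses of low rank. We also answer it, up to logarithmic factors, when each loss vector is a column of a known matrix. Table~\ref{tab} collects our bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{||c|c c||}
\hline
 & Upper bounds & Lower bounds\\
\hline\hline
Linear bandits &
\begin{tabular}{@{}c@{}}$R_T=O(\sqrt{dT\log N})$, $\sigma=O(d\log T)$\\(Theorem \ref{thm:upper})\end{tabular} &
\begin{tabular}{@{}c@{}}$R_T=\Omega(T/\log T)$, $\sigma\le cd/\log T$\\(Theorem \ref{thm:main})\end{tabular}\\
\hline
Cliques on $V$ vertices &
\begin{tabular}{@{}c@{}}$R_T=O(V\sqrt{T\log N})$, $\sigma=O(V^2\log T)$\\(Theorem \ref{thm:upper})\end{tabular} &
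\begin{tabular}{@{}c@{}}$R_T\ge T/V^{\epsilon}$, $\sigma\le V^{2-\epsilon}$\\(Corollary \ref{cor:clique})\end{tabular}\\
\hline
Known loss matrix &
\begin{tabular}{@{}c@{}}$R_T=\tilde O(T/\sqrt\sigma)$\\(Theorem \ref{thm:matrix})\end{tabular} &
\begin{tabular}{@{}c@{}}$R_T=\tilde\Omega(T/\sqrt\sigma)$\\(Theorem \ref{thm:matrix})\end{tabular}\\
\hline
\end{tabular}
\caption{\textbf{Summary of results.} Here $R_T$ is the regret and $\sigma$ is the memory in bits. All lower bounds hold with full information. In the first and last rows they use only $\log N=\mathrm{polylog}(dT)$. The theorems give the ranges of the parameters.}
\label{tab}
\end{table}

\subsection{Prior work}

\paragraph{Experts and bandits with bounded memory.}
For $N$ unstructured experts and $\sigma\le N$ above a poly-logarithmic threshold, the optimal regret is $\tilde\Theta(\sqrt{NT/\sigma})$ \cite{SWXZ,PR}. The lower bound uses loss vectors with $N$ independent coordinates, so in dimension $d$ it yields only $\Omega(\sqrt{dT/\sigma})$. Adversarial multi-armed bandits with small memory are studied in \cite{XZ,BGWWZ,BCC} and, more recently, in \cite[Appendix D]{Xing}. These works do not consider linear structure.

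\paragraph{Linear bandits.}
Our upper bound is the exponential weights algorithm of \cite{DHK,BCK}, run in finite precision, and we claim no novelty for it. Our hard instances are combinatorial bandits in the sense of \cite{CL}. Sketching has been used to save memory in a different model, with stochastic rewards and changing action sets \cite{KCC}.

\paragraph{Time--space lower bounds.}
Raz \cite{Raz} proved that learning parities takes quadratic memory or exponentially many samples. The associated loss matrix has exponential rank, so this gives no bound of our kind. For parities with a bias $\epsilon$, the memory bound of \cite{GKLR} scales as $1/\epsilon$. In the setting of Section~\ref{sec:matrix} this corresponds to regret of order $T/\sigma$, rather than $T/\sqrt\sigma$. Quadratic memory bounds are also known for linear prediction in a stream \cite{DKS} and for convex feasibility \cite{Bla}. The latter is closest in spirit to ours, since its adversary also resamples hidden objects over nested periods.

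\paragraph{Techniques.}
We organize time as a binary tree, as is done in selective prediction and lookahead identification \cite{Dru,QV,BCC}. The task of finding a codeword that avoids a random set comes from Yamakawa and Zhandry \cite{YZ}, and its communication complexity was studied in \cite{GGJL}. Lemma~\ref{lem:few} removes advice by repeated runs, as in \cite{CGLQ}. Lemma~\ref{lem:sample} is a form of reverse hypercontractivity \cite{MOS}, which we prove by Marton's coupling method \cite{Mar}. The new ingredient is an induction over time scales that combines these tools without increasing the size of a list of candidate actions.

\section{Linear bandits with bounded memory}

Throughout, $\A\subset\R^d$ is finite and known, and the losses satisfy $|\ip{a}{\ell_t}|\le1$ for all $a\in\A$. Logarithms are natural unless a base is shown. We identify a subset of $[d]$ with its indicator vector. A \emph{$\rho$-sample} of a set keeps each element independently with probability $\rho$.

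\begin{definition}[Bounded-memory learner]
A \emph{$\sigma$-bit learner} has a state in $\{0,1\}^\sigma$, initially zero, and a random seed. In round $t$ it chooses $a_t\in\A$ as a function of $t$, the state and the seed. Its next state is a function of these and of the feedback, which is $\ip{a_t}{\ell_t}$ under \emph{bandit feedback} and $\ell_t$ under \emph{full information}. Its regret on a fixed sequence $\ell_1,\dots,\ell_T$ is
\[
R_T=\E\sum_{t=1}^T\ip{a_t}{\ell_t}-\min_{a\in\A}\sum_{t=1}^T\ip{a}{\ell_t}.
\]
\end{definition}

Only the state counts as memory. The clock, the seed, the description of $\A$ and all computation within a round are free. Lower bounds for full information also apply to bandit and semi-bandit feedback.

\begin{theorem}[\textbf{Memory lower bound}]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $d,T\ge2$ and $\sigma\ge1$ be integers with
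\[
(\sigma+\log^2d)\log T\le c\,d.
\]
Then, for some $m=O(\log T\log^2d)$, there is a family $\A$ of at most $2^m$ subsets of $[d]$, each of size $m$, such that the following holds. For every $\sigma$-bit learner with full information, there are losses $\ell_1,\dots,\ell_T\in\{0,1/m\}^d$ on which some action has zero loss in every round and
\[
R_T\ge\frac{c\,T}{\log T}.
\]
\end{theorem}

\begin{algorithm}[t]
\caption{The multi-scale adversary}\label{alg}
\begin{flushleft}
\textbf{Given:} integers $d,T,m$ and a rate $\rho\in(0,1]$\\
\textbf{Output:} loss vectors $\ell_1,\dots,\ell_T$
\end{flushleft}
\begin{algorithmic}[1]
\STATE Set $p:=\lceil\log_2T\rceil$. Identify the rounds with the first $T$ leaves of a perfect binary tree of depth $p$
\FOR{$j=1,\dots,p$, independently}
\STATE Draw a $\rho$-sample $D_j$ of $[d]$
\STATE For each node $v$ at depth $j$, draw an independent $\frac14$-sample $Z_v$ of $D_j$
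\ENDFOR
\STATE Let $\ell_t$ be $1/m$ times the indicator of $\bigcup_vZ_v$, where $v$ ranges over the non-root nodes on the path to leaf $t$
\end{algorithmic}
\end{algorithm}

The losses are generated by Algorithm~\ref{alg}. An action that avoids $D_1\cup\dots\cup D_p$ never incurs a loss. During the rounds below a node of depth $j$, the learner may learn all it wants about $D_{j+1},\dots,D_p$, but it sees only a quarter of $D_j$. It can find many actions that do well in this window. Almost all of them are spoiled by the next sample of $D_j$, and only a few candidates fit in memory.

To make this precise, we use the parameters
\begin{equation}\label{eq:par}
\lambda=\lceil100\log^2(2d)\rceil,\quad L=e^{\lambda},\quad\tau=12\lambda,\quad r=\lceil\sigma/\lambda\rceil,\quad\delta=\frac1{16p},\quad\kappa=16\log(2d).
\end{equation}
A family of $m$-subsets of $[d]$ is \emph{$r$-expanding} if the union of any $r$ distinct members has at least $rm/2$ elements.

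\begin{proposition}\label{prop}
Suppose that $p,r\le d$ and $64\tau\le m\le d$, and run Algorithm~\ref{alg} with $\rho=64\tau/m$. Let $\A$ be an $r$-expanding family of $m$-subsets of $[d]$. Suppose that, with probability at least $3/4$, some member of $\A$ is disjoint from $D_1\cup\dots\cup D_p$. Then for every $\sigma$-bit learner with full information, the algorithm has an output on which some action always has zero loss and $R_T\ge\tau T/(2m)$.
\end{proposition}

We assume these hypotheses until the proposition is proved. They give $r/\delta^2\le256d^3\le(2d)^5$, and hence
\begin{equation}\label{eq:L}
3/L\le(\delta^2/r)^\kappa\le\delta^2.
\end{equation}

The proof rests on two lemmas. The first says that $\sigma$ bits of advice about a random set $H$ can point to only a few actions that nearly avoid $H$. Given a distribution $\nu$ on subsets of $[d]$ and a map $\psi:2^{[d]}\to\A\cup\{\bot\}$, call an action $a$ \emph{heavy} if $\nu(\psi^{-1}(a))\ge\delta/r$, and \emph{light} otherwise.

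\begin{lemma}\label{lem:few}
Fix $\nu$. For each $\mu\in\{0,1\}^\sigma$ and $z\subseteq[d]$, fix a list $\List(\mu,z)\subseteq\A$ of at most $L$ actions. Let $H$ contain each element of $[d]$ independently, with probabilities that are all at least $4\tau/m$. With probability at least $1-\delta$ over $H$, the following holds simultaneously for all $\mu$ and $\psi$. If
\[
\psi(z)\in\{\bot\}\cup\{a\in\List(\mu,z):|a\cap H|\le\tau\}\quad\text{for all }z,
\]
then $\Pr_{z\sim\nu}[\psi(z)\text{ is a light action}]\le2\delta$.
\end{lemma}

\begin{proof}
Draw $z_1,\dots,z_r$ independently from $\nu$. Let $\Gamma(\mu,H)$ be the probability that there are distinct actions $a^i\in\List(\mu,z_i)$, $i\in[r]$, with $|a^i\cap H|\le\tau$ for all $i$.

Let $U$ be the union of any $r$ fixed distinct actions. By expansion, $\E|U\cap H|\ge2r\tau$. The Chernoff bound gives $\Pr[|U\cap H|\le r\tau]\le e^{-r\tau/4}=e^{-3r\lambda}$. There are at most $L^r$ ways to choose one action from each list, so $\E_H\Gamma(\mu,H)\le e^{-2r\lambda}$. We apply Markov's inequality and a union bound over $\mu$. Since $\sigma\le r\lambda$ and $e^{-\lambda}\le\delta^2$,
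\[
\Pr_H[\exists\mu:\ \Gamma(\mu,H)\ge\delta^r]\le2^\sigma e^{-2r\lambda}\delta^{-r}\le(e^{-\lambda}/\delta)^r\le\delta.
\]

Now suppose that the conclusion fails for some $\mu$ and $\psi$. Whatever the earlier draws were, $\psi(z_i)$ is a light action different from $\psi(z_1),\dots,\psi(z_{i-1})$ with probability at least $2\delta-r\cdot\delta/r=\delta$. Hence $\Gamma(\mu,H)\ge\delta^r$.
\end{proof}

The second lemma says that an event which is not too rare for a sample of $D$ can be detected from another sample of $D$, without knowing $D$. For $X\subseteq[d]$ and a collection $\B$ of subsets of $[d]$, define the \emph{score}
\[
s_X(\B)=\sum_{z\in\B}2^{-|X|}\,d^{-|z\setminus X|}.
\]
It corresponds to keeping half of $X$ at random and guessing a few further elements. The total score is $s_X(2^{[d]})=(1+1/d)^{d-|X|}\le3$.

\begin{lemma}\label{lem:sample}
Fix $D\subseteq[d]$. Let $Z$ be a $\frac14$-sample of $D$ and let $X$ be a $\frac12$-sample of $D$. If $\Pr[Z\in\B]\ge\theta>0$, then $\Pr[s_X(\B)<(\theta\delta)^\kappa]\le\delta$.
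\end{lemma}

\begin{proof}
Define a positive measure $Q$ on $\{0,1\}^2$ by
\[
Q(0,0)=\tfrac12,\qquad Q(0,1)=\tfrac1{2d},\qquad Q(1,0)=Q(1,1)=\tfrac14.
\]
For $X,z\subseteq D$, its product over the elements of $D$ is $Q^D(X,z)=2^{-|D|}\cdot2^{-|X|}d^{-|z\setminus X|}$. We use the following claim, whose proof is in Appendix~\ref{app}. Here $\mathrm{kl}$ is the binary relative entropy.

\begin{claim}\label{clm}
For all $x,y\in[0,1]$, there is a coupling $P$ of $\mathrm{Bernoulli}(x)$ and $\mathrm{Bernoulli}(y)$ with
$\E_P\log(P/Q)\le\kappa\bigl(\mathrm{kl}(x,\tfrac12)+\mathrm{kl}(y,\tfrac14)\bigr)$.
\end{claim}

Let $\C=\{X\subseteq D:s_X(\B)<(\theta\delta)^\kappa\}$, and suppose that $\Pr[X\in\C]>\delta$. Let $P_1$ be the law of $X$ given $X\in\C$, and let $P_2$ be the law of $Z$ given $Z\in\B$. Couple $P_1$ and $P_2$ one element of $D$ at a time. At each step, apply Claim~\ref{clm} to the two conditional probabilities of containing the next element, each given its own past. The resulting law $P$ has marginals $P_1$ and $P_2$, so it is supported on $\C\times\B$.

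Jensen's inequality and the chain rule for relative entropy give
\[
-\log\sum_{X\in\C}\ \sum_{z\in\B,\,z\subseteq D}Q^D(X,z)\ \le\ \E_P\log\frac{P}{Q^D}\ \le\ \kappa\Bigl(\log\frac1{\Pr[X\in\C]}+\log\frac1{\Pr[Z\in\B]}\Bigr).
\]
The double sum is therefore at least $(\theta\delta)^\kappa$. It is also at most $\E[\mathbf 1\{X\in\C\}s_X(\B)]<(\theta\delta)^\kappa$, a contradiction.
\end{proof}

We now combine the two lemmas. Starting from the action played in a given round, we move up the tree, maintaining a list of at most $L$ actions that does almost as well as the learner. At the root the memory is empty, and such a list cannot succeed.

\begin{proof}[Proof of Proposition~\ref{prop}]
Fix the learner's seed and a round $t$. Let $v_0,v_1,\dots,v_p=t$ be the path from the root. Write $Z_j=Z_{v_j}$, and let $Z_j'$ be the set attached to the sibling of $v_j$. Call an action $a$ \emph{clean} if $|a\cap Z_j|\le\tau$ for every $j\in[p]$. We will show that
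\begin{equation}\label{eq:clean}
\Pr[a_t\text{ is clean}]\le1/4.
\end{equation}

For the analysis, draw an additional independent $\frac12$-sample $X_j$ of each $D_j$, and put $Y_j=(Z_j',X_j)$. Let $W_j$ consist of $D_j$, $X_j$ and all the sets $Z_v$ at depth $j$. The variables $W_1,\dots,W_p$ are independent. Let $M_j$ be the learner's state just before the first round below $v_j$. Thus $M_0$ is constant and $a_t$ is a function of $M_p$. We use three facts.

\begin{itemize}
\item[(F1)] \emph{$M_j$ is a function of $(M_{j-1},Z_{<j},Z_j',W_{>j})$.} If $v_j$ is a left child, then $M_j=M_{j-1}$. Otherwise, $M_j$ is obtained by running the learner from $M_{j-1}$ on the rounds below the sibling of $v_j$. The losses in those rounds are determined by $Z_{<j}$, $Z_j'$ and $W_{>j}$.

\item[(F2)] \emph{Given $\mathcal F_j=(D_j,M_j,Z_{<j},W_{>j})$, the sets $Z_j$ and $X_j$ are an independent $\frac14$-sample and $\frac12$-sample of $D_j$.} Neither set is used before the first round below $v_j$.

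\item[(F3)] \emph{Given $Y_j$ and all $W_i$ with $i\ne j$, the set $Z_j$ contains each element of $[d]$ independently with probability at least $\rho/16=4\tau/m$.} An element of $Z_j'\cup X_j$ lies in $D_j$, and so lies in $Z_j$ with probability $1/4$. Any other element lies in $D_j$ with conditional probability at least $\rho\cdot\frac34\cdot\frac12$, and so lies in $Z_j$ with probability at least $3\rho/32$.
\end{itemize}

A \emph{level-$j$ list} is a set of at most $L$ actions that is a function of
\[
(M_{j-1},\ Z_{<j},\ Y_j,\ W_{>j}).
\]
We regard this function as defined for all values of its arguments. Let $w_j$ be the largest probability with which a level-$j$ list contains a clean action. By (F1), $\{a_t\}$ is a level-$p$ list, so the left side of \eqref{eq:clean} is at most $w_p$.

\smallskip\noindent\emph{The top level.}
A level-$1$ list is a function of $(Y_1,W_{>1})$. By (F3) and the Chernoff bound, each of its actions satisfies $|a\cap Z_1|\le\tau$ with conditional probability at most $e^{-\tau/2}$. Hence $w_1\le Le^{-6\lambda}\le\delta$.

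\smallskip\noindent\emph{Moving up one level.}
We claim that $w_{j+1}\le w_j+4\delta$ for $1\le j<p$. Take any level-$(j+1)$ list. Write it as $\List(M_j,Z_j)$, suppressing its other arguments $Z_{<j}$, $Y_{j+1}$ and $W_{>j+1}$. For $z\subseteq[d]$, let $\psi(z)$ be the first action $a\in\List(M_j,z)$, in a fixed order, such that
\[
|a\cap z|\le\tau\qquad\text{and}\qquad|a\cap Z_i|\le\tau\ \text{ for all }i\ne j.
\]
Set $\psi(z)=\bot$ if there is none. The whole map $\psi$ is determined by $(M_j,Z_{<j},W_{>j})$. The list contains a clean action exactly when $\psi(Z_j)\ne\bot$, and in that case $\psi(Z_j)$ is clean.

Let $\nu$ be the law of a $\frac14$-sample of $D_j$. Condition on $(D_j,Z_{<j},Y_{j+1},W_{>j+1})$. This fixes $\nu$ and all the lists $\List(\mu,z)$. By (F3), Lemma~\ref{lem:few} applies with $H=Z_{j+1}$. Its conclusion is uniform in $\mu$ and $\psi$, so it covers $\mu=M_j$ and our map $\psi$, although both depend on $H$. Thus, except with probability $\delta$, the light actions have total mass at most $2\delta$. This mass is a function of $\mathcal F_j$, and by (F2) the law of $Z_j$ given $\mathcal F_j$ is $\nu$. Therefore
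\begin{equation}\label{eq:light}
\Pr[\psi(Z_j)\text{ is a light action}]\le3\delta.
\end{equation}

The set of heavy actions depends on $D_j$, so it need not be a level-$j$ list. We replace it by
\[
\List'=\bigl\{a\in\A:\ s_{X_j}(\psi^{-1}(a))\ge3/L\bigr\}.
\]
The total score is at most $3$, so $|\List'|\le L$. Moreover, $\List'$ is a function of $(M_j,Z_{<j},X_j,W_{>j})$. By (F1), it is a level-$j$ list.

Now condition on $(\mathcal F_j,Z_j)$, and suppose that $a=\psi(Z_j)$ is heavy. By (F2), $X_j$ is still a $\frac12$-sample of $D_j$. Apply Lemma~\ref{lem:sample} with $\B=\psi^{-1}(a)$ and $\theta=\delta/r$. Together with \eqref{eq:L}, it shows that $a\in\List'$ with probability at least $1-\delta$. Combining this with \eqref{eq:light},
\[
w_j\ge\Pr[\psi(Z_j)\in\List']\ge\Pr[\psi(Z_j)\ne\bot]-4\delta.
\]
This proves the claim. Hence $w_p\le4p\delta=1/4$, which gives \eqref{eq:clean}.

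\smallskip\noindent\emph{Regret.}
Let $G$ be the event that some action is disjoint from $D_1\cup\dots\cup D_p$. On $G$, that action has zero loss in every round. An action that is not clean has loss more than $\tau/m$ in round $t$. By \eqref{eq:clean}, which holds for every seed,
\[
\E\Bigl[\mathbf 1_G\sum_{t=1}^T\ip{a_t}{\ell_t}\Bigr]\ge T\cdot\frac\tau m\Bigl(\frac34-\frac14\Bigr).
\]
Some outcome in $G$ therefore has $R_T\ge\tau T/(2m)$.
\end{proof}

It remains to find an action set.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $m=2^{11}p\tau$, so that $\rho=1/(32p)$. Since $rm=O((\sigma+\log^2d)\log T)$, a small enough $c$ ensures that $64rm\le d$. In particular $p,r,m\le d$. Let $\A$ consist of $2^m$ independent uniformly random $m$-subsets of $[d]$.

Fix $r$ of these sets and reveal their $rm$ elements one at a time. Each element belongs to an earlier set with conditional probability at most $(r-1)m/(d-m)\le1/64$. So more than half of the elements are repeats with probability at most $2^{rm}64^{-rm/2}=4^{-rm}$. A union bound over at most $2^{rm}$ choices shows that $\A$ fails to be $r$-expanding with probability at most $2^{-rm}<1/4$.

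Next, $D=D_1\cup\dots\cup D_p$ has expected size at most $d/32$, so $|D|\le d/4$ with probability at least $7/8$. For such a $D$, a random $m$-subset avoids $D$ with probability at least $(3/4-m/d)^m\ge0.7^m$. The probability, over $\A$ and $D$, that no action avoids $D$ is thus at most $1/8+\exp(-1.4^m)\le3/16$. By Markov's inequality, with probability at least $1/4$ the family $\A$ has an action avoiding $D$ with probability at least $3/4$.

Some $\A$ has both properties. Proposition~\ref{prop} then gives $R_T\ge T/(2^{12}p)$.
\end{proof}

\subsection{Upper bound}

A factor of $O(\log^2T)$ more memory changes the picture completely.

\begin{theorem}[\textbf{Linear memory suffices}]\label{thm:upper}
For every set of $N\ge2$ actions in $\R^d$ and every $T\ge2$, there is a learner with bandit feedback that uses $O(d\log T)$ bits and has $R_T=O(\sqrt{dT\log N})$ on all loss sequences.
\end{theorem}

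\paragraph{Proof sketch.}
The weights of the algorithm of \cite{DHK,BCK} are determined by the sum of its loss estimates, which is a single vector in $\R^d$. In suitable coordinates, $O(\log T)$ bits per entry are enough. The details are in Appendix~\ref{app}.

\section{Lower bounds for explicit action sets}

The action set in Theorem~\ref{thm:main} is random, but Proposition~\ref{prop} needs only two of its properties. Both hold for multiplicity codes.

\begin{definition}[Polynomial actions]
Let $q$ be a prime and let $16\le k\le n\le q$. The set $\A_{q,k,n}$ has one action for each polynomial $f$ over $\F_q$ of degree less than $n$, namely
\[
\bigl\{(y,f(y),f'(y),\dots,f^{(k-2)}(y)):y\in\F_q\bigr\}\subseteq\F_q^k.
\]
Thus $d=q^k$, $m=q$ and $N=q^n$.
\end{definition}

\begin{theorem}[Kalev and Ta-Shma \cite{KT}]\label{thm:KT}
The union of any $r$ distinct actions in $\A_{q,k,n}$ has at least $r\bigl(q-\frac{nk}2(qr)^{1/k}\bigr)$ elements.
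\end{theorem}

This gives an exponential lower bound for an explicit problem. The proofs of the next two results are in Appendix~\ref{app}.

\begin{theorem}[\textbf{Explicit lower bound}]\label{thm:explicit}
Fix $k\ge16$, let $q$ be a sufficiently large prime, and set $n=\lfloor q^{1/k}\rfloor$. Then $\A_{q,k,n}$ has $\log N\le d^{1/k}$. For every $2\le T\le\exp(d^{1/(2k^2)})$ and every full-information learner with at most $d^{1-3/k}$ bits, there are losses in $\{0,1/q\}^d$ on which some action always has zero loss and $R_T\ge T/d^{1/k}$.
\end{theorem}

The bound transfers to a natural combinatorial problem. In the \emph{clique problem}, the learner chooses $b$ out of $V$ vertices in each round. Every pair of vertices has a loss in $[0,1]$, and the learner pays the average loss of the chosen pairs. This is a linear problem of dimension $\binom V2$.

\begin{corollary}[\textbf{Cliques}]\label{cor:clique}
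For every $\epsilon\in(0,1)$ there are $\gamma>0$ and infinitely many pairs $(V,b)$ with $b\le V^\epsilon$ for which the following holds. For every $2\le T\le\exp(V^\gamma)$, every full-information learner for the clique problem with at most $V^{2-\epsilon}$ bits has $R_T\ge T/V^\epsilon$ on some loss sequence.
\end{corollary}

\section{Regret minimization with succinct losses}\label{sec:matrix}

So far, a single loss vector may have been too large to store. We now consider the opposite case, in which each one has a description of logarithmic length.

\begin{definition}[Known loss matrix]
A matrix $A\in[-1,1]^{N\times n}$ is known to the learner, and an oblivious adversary fixes a sequence of columns. In each round the learner chooses a row, pays the corresponding entry, and then observes the index of the column. Regret is measured against the best row.
\end{definition}

This is repeated play of a known game. The simplest strategy stores the recent columns, runs exponential weights on them, and restarts when the memory is full. It turns out to be optimal up to logarithmic factors.

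\begin{theorem}[\textbf{Restarting is optimal}]\label{thm:matrix}
Let $T\ge2$ and $\log^2T\le\sigma\le T$.
\begin{enumerate}
\item For every matrix with $N,n\ge2$, some $\sigma$-bit learner has $R_T=O\bigl(T\sqrt{\log N\log n/\sigma}\bigr)$.
\item There is a matrix with $\log N=O(\log^3T)$ and $n=O(\sigma\log T)$ on which every $\sigma$-bit learner has $R_T=\Omega\bigl(T/(\sqrt\sigma\log^{3/2}T)\bigr)$ for some sequence of columns.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let $w=\lfloor\sigma/\lceil\log_2n\rceil\rfloor$. The bound is trivial if $w=0$. Otherwise, split the rounds into at most $2T/w$ blocks of at most $w$ rounds. Store the columns of the current block and run exponential weights on them. Each block contributes regret $O(\sqrt{w\log N})$.

For the second part, let $d$ be the least power of two above $C\sigma\log T$. For a large enough constant $C$, the hypothesis of Theorem~\ref{thm:main} holds. Let $\A$ and $m$ be as in that theorem, and let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Our matrix has rows $a\in\A$, columns $g\in\{0,\pm h_1,\dots,\pm h_d\}$, and entries $\ip ag/m$.

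Any $\ell\in\{0,1/m\}^d$ can be written as $m\ell=\sum_i\beta_ih_i$, with $\sum_i\beta_i^2=\|m\ell\|^2/d\le1$. Hence $\sum_i|\beta_i|\le\sqrt d$. Let $g$ equal $\mathrm{sign}(\beta_i)h_i$ with probability $|\beta_i|/\sqrt d$ for each $i$, and $0$ with the remaining probability. The expected entry in row $a$ is then $\ip a\ell/\sqrt d$.

A $\sigma$-bit learner for the matrix thus gives a $\sigma$-bit learner for $\A$, which draws a fresh column from $\ell_t$ after each round. Apply Theorem~\ref{thm:main} to the latter. On the resulting random columns, the matrix learner has expected total loss at least $cT/(\sqrt d\log T)$, while a fixed row has expected total loss zero. Some sequence of columns attains at least this regret.
\end{proof}

\paragraph{Memory in multi-armed and linear bandits.}
In multi-armed bandits, regret minimization escapes the memory cost of lookahead identification \cite{BCC}. In linear bandits it does not: a learner must, in the worst case, be able to store nearly as many bits as there are coordinates. Our lower bound lasts for $T=N^{\Omega(1/\log^2d)}$ rounds, while treating the actions as unrelated arms gives small average regret after $\tilde O(N)$ rounds. With memory below the threshold, linear structure therefore saves at most a factor of $O(\log^2d)$ in the exponent.

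Several questions remain open. We do not know whether that factor can be removed, or whether $T/\log T$ can be improved to $\Omega(T)$. Our results do not cover paths or matchings, for which offline optimization is efficient. They also rely on losses that change at every time scale. With i.i.d.\ losses, a learner can re-estimate any coordinate of the mean at will, so a comparable bound appears to require new lower bounds for general branching programs.

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Claim~\ref{clm}]
Put $\alpha=x-\frac12$, $\beta=y-\frac14$ and $\Delta=\mathrm{kl}(x,\frac12)+\mathrm{kl}(y,\frac14)$. Pinsker's inequality gives $\Delta\ge2\alpha^2+2\beta^2$.

If $y\le x$, let $P$ give masses $1-x$, $x-y$ and $y$ to the points $(0,0)$, $(1,0)$ and $(1,1)$. On these three points $Q$ is a probability measure. Relative entropy is at most the $\chi^2$ divergence, so
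\[
\E_P\log(P/Q)\le2\alpha^2+4(\alpha-\beta)^2+4\beta^2\le10\alpha^2+12\beta^2\le6\Delta\le\kappa\Delta.
\]

If $y>x$, then $\beta-\alpha>1/4$, and so $\Delta\ge(\beta-\alpha)^2>1/16$. Since $Q\ge1/(2d)$ everywhere, any coupling has $\E_P\log(P/Q)\le\log(2d)\le\kappa\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\A$ spans $\R^d$. We may also assume that $T\ge16d\log N$, since otherwise the bound is trivial. By the Kiefer--Wolfowitz theorem \cite{KW}, there are a distribution $\pi$ on $\A$ and a linear change of coordinates after which $\E_{a\sim\pi}[aa^\top]=I$ and $\|a\|^2\le d$ for all $a\in\A$. Set $\eta=\sqrt{\log N/(dT)}$ and $\gamma=2\eta d\le1/2$.

The state is a vector $S$, initially zero. In round $t$, let $q_t(a)\propto\exp(-\eta\ip aS)$, and draw $a_t$ from $P_t=(1-\gamma)q_t+\gamma\pi$. Define
\[
\Sigma_t=\E_{a\sim P_t}[aa^\top]\succeq\gamma I,\qquad\hat\ell_t=\Sigma_t^{-1}a_t\ip{a_t}{\ell_t}.
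\]
Round each coordinate of $\hat\ell_t$ toward zero to a multiple of $1/(dT)$, and add the resulting vector $\tilde\ell_t$ to $S$. Since $\|\hat\ell_t\|\le\sqrt d/\gamma\le\sqrt T$ and $d\le T$, the state takes $O(d\log T)$ bits.

For every action, $|\ip a{\tilde\ell_t-\hat\ell_t}|\le1/T$ and $\eta|\ip a{\tilde\ell_t}|\le\eta d/\gamma+\eta/T\le1$. The standard analysis of exponential weights gives, for every $a^*\in\A$,
\[
\sum_t\E_{a\sim q_t}\ip{a-a^*}{\tilde\ell_t}\le\frac{\log N}\eta+\eta\sum_t\E_{a\sim q_t}\ip a{\tilde\ell_t}^2.
\]
Given the past, $\hat\ell_t$ has mean $\ell_t$. Also $\E_{a\sim q_t}[aa^\top]\preceq2\Sigma_t$, so $\E_{a\sim q_t}\ip a{\hat\ell_t}^2$ has mean at most $2\,\E[a_t^\top\Sigma_t^{-1}a_t]=2d$. Taking expectations and adding the costs of rounding and exploration,
\[
R_T\le\frac{\log N}\eta+\eta T(4d+2)+2+2\gamma T=O(\sqrt{dT\log N}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
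We verify the hypotheses of Proposition~\ref{prop} with $m=q$ and $\sigma=q^{k-3}$. All asymptotics are for fixed $k$ and $q\to\infty$. We have $\log N=n\log q\le q$, $p=O(q^{1/(2k)})$, $\tau=O(\log^2q)$ and $r\le q^{k-3}$. In particular, $p,r\le d$ and $64\tau\le m$. Furthermore,
\[
\frac{nk}2(qr)^{1/k}\le\frac k2\,q^{1-1/k}\le\frac q2,
\]
so the family is $r$-expanding by Theorem~\ref{thm:KT}.

Let $D=D_1\cup\dots\cup D_p$. For $y\in\F_q$, let $\rho_y$ be the fraction of $\{y\}\times\F_q^{k-1}$ that lies in $D$. Recall that $\rho=64\tau/q$. By the Chernoff bound, with probability at least $1-q\exp(-p\rho q^{k-1}/3)\ge3/4$, every $y$ satisfies $\rho_y\le2p\rho\le1/2$. Fix such a $D$. Then $\sum_y\rho_y\le B:=128p\tau$.

Choose the polynomial $f$ uniformly at random, and let $E_y$ be the event that the point of its action above $y$ lies in $D$. By Hermite interpolation, $\Pr[E_y]=\rho_y$, and any $h=\lfloor n/(k-1)\rfloor$ of these events are independent. Truncate the inclusion--exclusion formula for $\Pr[\text{no }E_y\text{ occurs}]$ after the terms of order $h-1$. The truncated sum is the same as for fully independent events. In both cases, the Bonferroni inequalities bound the error by $B^h/h!$. Hence
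\[
\Pr[\text{no }E_y\text{ occurs}]\ge\prod_y(1-\rho_y)-\frac{2B^h}{h!}\ge4^{-B}-2\Bigl(\frac{eB}h\Bigr)^h>0,
\]
where the last step uses $h/B\to\infty$. So some action avoids $D$. Proposition~\ref{prop} gives $R_T\ge\tau T/(2q)\ge T/d^{1/k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clique}]
Choose an odd $k\ge\max\{17,10/\epsilon\}$, and take $q$ and $n$ as in Theorem~\ref{thm:explicit}. We encode a polynomial $f$ by three kinds of variables.
\begin{itemize}
\item There is a variable for each coefficient $c_1,\dots,c_n\in\F_q$.
\item For $y\in\F_q$ and $0\le i\le k-2$, the value $f^{(i)}(y)$ is a fixed linear form $\sum_lu_lc_l$. For each $l\in[n]$, a variable in $\F_q^2$ holds the partial sums before and after the $l$-th term.
\item For each $y$, two variables in $\F_q^{(k-1)/2}$ hold the two halves of $(f(y),\dots,f^{(k-2)}(y))$.
\end{itemize}
Consistency can be enforced by constraints on pairs of variables. Each partial-sum variable must increase by $u_lc_l$, starting from zero if $l=1$. It must also agree with the next partial-sum variable or, if $l=n$, with the appropriate half.

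Let $b$ be the number of variables, and create one vertex for each pair of a variable and a value. For large $q$, we have $b\le q^2$ and $2q^{(k+1)/2}\le V\le3q^{(k+1)/2}$. Call two vertices \emph{incompatible} if they belong to the same variable or violate a constraint. The sets of $b$ vertices with no incompatible pair correspond exactly to the polynomials $f$.

Given $\ell\in\{0,1/q\}^{\F_q^k}$, assign loss $1$ to all incompatible pairs. If two vertices give values to the two halves at some $y$, they specify a point $x\in\F_q^k$, and we assign them loss $q\ell(x)$. All other pairs have loss $0$. An action with zero loss then corresponds to a clique with zero loss.

A clique learner now yields a learner for $\A_{q,k,n}$ with the same memory. It plays the polynomial encoded by the chosen vertices if there is one, and an arbitrary action otherwise. In either case, its loss is at most $\binom b2\le q^4$ times that of the clique learner. By Theorem~\ref{thm:explicit}, a clique learner with $q^{k-3}$ bits has regret at least $T/q^5$ whenever $T\le\exp(q^{1/(2k)})$.

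Finally, $\epsilon(k+1)/2>5$ gives $V^\epsilon\ge q^5$ and, for large $q$, $V^{2-\epsilon}\le q^{k-3}$. Since $V\le q^k$, we can take $\gamma=1/(2k^2)$.
\end{proof}

\end{document}
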